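\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Optimal Diffusion Processes from a Single Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many diffusion processes share the same stationary distribution, and they approach it at different rates. Jafarizadeh identified the fastest one on an interval when the average variance is prescribed: its drift is linear, and its rate is the average variance divided by the variance of the stationary distribution. We give a short, self-contained proof, including uniqueness of the process and of its first eigenfunction. After the Rayleigh quotient is written in terms of a random chord, Jensen's inequality gives the rate of the candidate process, and one explicit test function shows that every other process is strictly slower. No variation is taken and no differential equation is solved.
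\end{abstract}

\section{Introduction}

Diffusion processes are used both to model random signals with a known marginal distribution and to sample from such a distribution. The marginal does not determine the process, so it is natural to ask which choice reaches equilibrium fastest. Hwang, Hwang-Ma and Sheu \cite{HHS} accelerated Gaussian diffusions by changing the drift. More recent work changes the variance function instead \cite{CTZ,LPRSS}.

Jafarizadeh \cite[Theorem 1]{J} gave the optimal process in one dimension for a fixed stationary density $\pi$ and a fixed average of the variance function $a=\sigma^2/2$. His derivation finds a stationary point of a Lagrangian with three multipliers. Two further lemmas check that the resulting variance function $a_*$ is positive and has the right average. The optimal process itself appears in \cite{BSS}, and $a_*$ is a multiple of what is called the Stein kernel of $\pi$.

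The shortest complete proof that we can assemble from the literature on Stein kernels has four steps.
\begin{enumerate}
\item The rate of $a_*$ follows from the Chernoff--Cacoullos variance bound \cite{Che,Cac}; see also \cite{Sau,DGLS}.
\item The test function $f(x)=x$ shows that no admissible $a$ has a larger rate; see Germain and Swan \cite[Corollary 2.5]{GS} and Cui, Tong and Zahm \cite{CTZ}.
\item A first variation around $f(x)=x$ shows that every optimizer satisfies Stein's identity \cite[Theorem 3.2]{CTZ}.
\item That identity is a differential equation in weak form, and one shows that it has only one solution; see \cite[Section 2]{Sau}.
\end{enumerate}
In the formulation of \cite{J}, test functions must also obey reflecting boundary conditions. Since $f(x)=x$ need not obey them, Steps 2 and 3 then need an additional approximation argument.

We replace Steps 2--4 and the approximation by a single substitution,
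\[
f'=\frac{2a_*}{a+a_*}.
\]
This $f$ always obeys the boundary conditions. Compared with the function $x$, it has no more energy, and it has strictly more variance unless $a=a_*$. The upper bound and uniqueness therefore come out together. Both this comparison and Step 1 are read from one formula for the Rayleigh quotient, whose derivation also shows that $a_*$ is positive and has the right average.

The test function and this use of it are our contribution; we have not seen them elsewhere. The other ingredients are classical, and we prove what we use. Step 1 remains the usual Cauchy--Schwarz argument. The random chord below is the zero-bias construction of Goldstein and Reinert \cite{GR} for an independent pair. The upper and lower variance bounds that it yields go back to Cacoullos \cite{Cac} and appear in zero-bias form in \cite{DGLS}. Germain and Swan \cite[(1.10)]{GS} bound the rate by the extreme values of the ratio of $a$ to the Stein kernel. Finally, our $f'$ is the harmonic mean of $1$ and $a_*/a$, and the latter is the derivative of the solution of the Poisson equation behind the classical formula for the correlation time \cite{JR}.

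Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:opt} contains the argument. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Fokker--Planck Equation}

Let $\pi$ be a positive probability density on $I=(x_1,x_2)$, where $-\infty\le x_1<x_2\le\infty$. Let $\Pi$ be its distribution function, and assume that its first two moments $m_1,m_2$ are finite. Consider the diffusion
\[
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad a=\sigma^2/2,
\]
with reflecting boundaries and stationary density $\pi$. The stationary Fokker--Planck equation says that the flux $\mu\pi-(a\pi)'$ is constant, and reflection makes the constant zero. Hence $a$ determines the drift and the generator:
\begin{equation}\label{eq:gen}
\mu=\frac{(a\pi)'}{\pi},\qquad \mathcal Af=\frac{(a\pi f')'}{\pi}.
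\end{equation}

As in the max--min problem of \cite{J}, the convergence rate is the spectral gap in its Rayleigh form,
\begin{equation}\label{eq:gap}
\lambda_1(a)=\inf_f R_a(f),\qquad R_a(f)=\frac{\int_I a\,(f')^2\,\pi\,dx}{\Var_\pi f},
\end{equation}
and the relaxation time is $\tau=1/\lambda_1$. The infimum runs over the \emph{test functions}: nonconstant, locally absolutely continuous $f\in L^2(\pi)$ such that
\begin{equation}\label{eq:bc}
a\pi f'\to0\quad\text{at }x_1\text{ and }x_2.
\end{equation}
The proof is unchanged if \eqref{eq:bc} is omitted, as is customary for Poincar\'e inequalities. It needs no smoothness of $a$ or $\pi$ and no discreteness of the spectrum. Functions that agree almost everywhere are identified.

\section{Optimal Diffusion Processes}\label{sec:opt}

Fix the average variance $s=\widehat\sigma^2/2>0$, and call a measurable $a\ge0$ \emph{admissible} if $\int_I a\pi\,dx=s$. The problem is to maximize $\lambda_1(a)$ over admissible $a$. Put
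\begin{equation}\label{eq:def}
v=m_2-m_1^2,\qquad \lambda_*=\frac sv,\qquad
w(z)=\int_{x_1}^z(m_1-x)\pi(x)\,dx,\qquad a_*=\frac{\lambda_*w}{\pi}.
\end{equation}
By the definition of $m_1$, the function $w$ tends to zero at both ends of $I$.

\paragraph{A random chord.}
For every $f\in L^2(\pi)$,
\begin{equation}\label{eq:var}
\Var_\pi f=\iint_{x<y}\bigl(f(y)-f(x)\bigr)^2\pi(x)\pi(y)\,dx\,dy.
\end{equation}
In particular, $(y-x)^2\pi(x)\pi(y)/v$ is a probability density on the pairs $x<y$ in $I$. Draw a chord $C=[x,y]$ from this density, and then draw $Z$ uniformly from $C$. The density of $Z$ at $z\in I$ is
\begin{equation}\label{eq:Z}
\frac1v\iint_{x<z<y}(y-x)\pi(x)\pi(y)\,dx\,dy=\frac{w(z)}v=\frac{a_*(z)\pi(z)}s.
\end{equation}
For the first equality, add the region $\{x<z,\ y<z\}$, which contributes zero by antisymmetry, and integrate over $y\in I$. The left side of \eqref{eq:Z} is a positive probability density, so $a_*$ is positive and admissible.

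For an admissible $a$ and a test function $f$, set
\[
r=a(Z)/a_*(Z),\qquad g=f'(Z).
\]
By \eqref{eq:Z}, $\E r=1$ and $\int_I a(f')^2\pi\,dx=s\,\E[rg^2]$. The average of $f'$ over the chord is $\E[g\mid C]=(f(y)-f(x))/(y-x)$, so \eqref{eq:var} reads $\Var_\pi f=v\,\E\bigl[\E[g\mid C]^2\bigr]$. Therefore
\begin{equation}\label{eq:key}
R_a(f)=\lambda_*\,\frac{\E[rg^2]}{\E\bigl[\E[g\mid C]^2\bigr]}.
\end{equation}

\paragraph{The case $a=a_*$.}
Here $r=1$. Jensen's inequality $\E[g\mid C]^2\le\E[g^2\mid C]$ gives $R_{a_*}(f)\ge\lambda_*$, with equality exactly when $f'$ is constant on almost every chord. Any set of chords of full probability contains a sequence increasing to $I$, so equality means that $f$ is affine. Affine functions satisfy \eqref{eq:bc}, because $a_*\pi=\lambda_*w$. Thus
\begin{equation}\label{eq:attain}
\lambda_1(a_*)=\lambda_*,\quad\text{and the minimizers in \eqref{eq:gap} are the nonconstant affine functions.}
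\end{equation}

\paragraph{The case $a\ne a_*$.}
Take
\begin{equation}\label{eq:test}
f(x)=\int_{m_1}^x\frac{2a_*(z)}{a(z)+a_*(z)}\,dz,\qquad\text{so that}\qquad g=\frac2{1+r}.
\end{equation}
This is a test function: $0<f'\le2$ makes it nonconstant and square integrable, and $0\le a\pi f'\le2\lambda_*w$ gives \eqref{eq:bc}. The variable $r$ has mean one and is not almost surely constant, and $t\mapsto2/(1+t)$ is strictly convex on $[0,\infty)$. Hence
\[
rg^2=\frac{4r}{(1+r)^2}\le1,\qquad
\E\bigl[\E[g\mid C]^2\bigr]\ge(\E g)^2>\Bigl(\frac2{1+\E r}\Bigr)^2=1.
\]
By \eqref{eq:key},
\begin{equation}\label{eq:strict}
\lambda_1(a)\le R_a(f)<\lambda_*.
\end{equation}

\section{Main Results}\label{sec:main}

We can now state Theorem 1 of \cite{J}, with uniqueness made explicit.

\begin{theorem}\label{thm}
Every diffusion with stationary density $\pi$ and average variance $\widehat\sigma^2/2$ has convergence rate at most $\widehat\sigma^2/\bigl(2(m_2-m_1^2)\bigr)$. Exactly one of them attains this bound. Its rate, relaxation time, normalized first eigenfunction (unique up to sign), drift and variance function are
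\begin{gather*}
\lambda_1=\frac1\tau=\frac{\widehat\sigma^2}{2(m_2-m_1^2)},\qquad
\phi_1(x)=\frac{x-m_1}{\sqrt{m_2-m_1^2}},\qquad
\mu(x)=\lambda_1(m_1-x),\\
\frac{\sigma^2(x)}2=\frac{\lambda_1}{\pi(x)}\Bigl((m_1-x)\Pi(x)+\int_{x_1}^x\Pi(z)\,dz\Bigr).
\end{gather*}
This variance function is positive on $I$.
\end{theorem}

\begin{proof}
By \eqref{eq:Z}, $a_*$ is positive and admissible. By \eqref{eq:attain} and \eqref{eq:strict}, it is the unique maximizer, its rate is $\lambda_*$, and $\pm\phi_1$ are the only minimizers of $R_{a_*}$ with mean zero and variance one. The remaining formulas are substitutions into \eqref{eq:gen} and \eqref{eq:def}, written out in Appendix~\ref{app}.
\end{proof}

The next two lemmas are supplements and are not needed for the theorem. The first is Lemma 1 of \cite{J}. The second shows that the same test function measures how much a non-optimal process loses.

\begin{lemma}
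For a fixed average variance, the optimal relaxation time is concave in $\pi$.
\end{lemma}

\begin{proof}
It equals $v/s=s^{-1}\min_c\int_I(x-c)^2\pi(x)\,dx$, a minimum of linear functions of $\pi$.
\end{proof}

\begin{lemma}
If $a$ is admissible and $\delta=s^{-1}\int_I|a-a_*|\,\pi\,dx$, then $\lambda_1(a)\le\lambda_*(1+\delta^2/4)^{-2}$.
\end{lemma}

\begin{proof}
The function \eqref{eq:test} gives $\lambda_1(a)\le\lambda_*/(\E g)^2$, where
\[
g=\frac2{1+r}=\frac{3-r}2+\frac{(r-1)^2}{2(1+r)}.
\]
The first term on the right has mean one. By the Cauchy--Schwarz inequality, the second has mean at least $(\E|r-1|)^2/(2\,\E[1+r])=\delta^2/4$.
\end{proof}

\section{Examples of Optimal Diffusion Processes}\label{sec:ex}

The examples below are among those treated in \cite{J}.

\subsection{Pearson Diffusions}

Suppose that an admissible $a$ has drift $\mu(x)=b-kx$ and that $a\pi\to0$ at both ends of $I$. Integrating $(a\pi)'=\mu\pi$ over $I$ gives $b=km_1$, so $a\pi=kw$. Since $a$ and $a_*$ have the same average, $k=\lambda_*$ and $a=a_*$. Each of the following processes is therefore optimal for its own average variance.
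\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}\hline
$\pi(x)$, up to a constant & $I$ & $\sigma^2(x)/2$ & $\mu(x)$ & $\lambda_1$\\\hline
$e^{-x^2/2}$ & $\mathbb R$ & $1$ & $-x$ & $1$\\
$x^\alpha e^{-x}$, $\alpha>-1$ & $(0,\infty)$ & $x$ & $\alpha+1-x$ & $1$\\
$x^\alpha(1-x)^\beta$, $\alpha,\beta>-1$ & $(0,1)$ & $x(1-x)$ & $\alpha+1-(\alpha+\beta+2)x$ & $\alpha+\beta+2$\\
$(1+x^2)^{-\alpha-1/2}$, $\alpha>1$ & $\mathbb R$ & $1+x^2$ & $-(2\alpha-1)x$ & $2\alpha-1$\\\hline
\end{tabular}
\end{center}

\subsection{A Non-Polynomial Variance Function}

For the hyperexponential density $\pi(x)=\sum_{i=1}^np_i\eta_ie^{-\eta_ix}$ on $(0,\infty)$, we have $m_1=\sum_ip_i/\eta_i$ and $m_2=2\sum_ip_i/\eta_i^2$. Writing $w(x)=\int_x^\infty(z-m_1)\pi(z)\,dz$ gives the optimal variance function
\[
\frac{\sigma^2(x)}2=\frac{\lambda_*}{\pi(x)}\sum_{i=1}^np_ie^{-\eta_ix}\Bigl(x+\frac1{\eta_i}-m_1\Bigr).
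\]

\section{Conclusions}\label{sec:con}

At a uniform point of the random chord, the constraint on the average variance says that $r=a/a_*$ has mean one. If $r$ is constant, the rate is $\lambda_*$, because averaging over a chord cannot increase a second moment. If $r$ is not constant, the test function with derivative $2/(1+r)$ shows that the rate is smaller. These two observations prove the theorem on bounded and unbounded intervals alike.

\appendix
\section{Explicit Form of the Optimal Results}\label{app}

Since $(a_*\pi)'=\lambda_*w'=\lambda_*(m_1-x)\pi$, equation \eqref{eq:gen} gives $\mu(x)=\lambda_*(m_1-x)$. It also gives $\mathcal A\phi_1=\mu/\sqrt v=-\lambda_*\phi_1$, so $\phi_1$ is an eigenfunction. Finally, writing $m_1-z=(m_1-x)+(x-z)$ and using Tonelli's theorem,
\[
w(x)=(m_1-x)\Pi(x)+\int_{x_1}^x(x-z)\pi(z)\,dz=(m_1-x)\Pi(x)+\int_{x_1}^x\Pi(z)\,dz.
\]
Thus $a_*=\lambda_*w/\pi$ is the variance function in Theorem~\ref{thm}.

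\end{document}
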